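\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{parskip,amsmath,amssymb,amsthm,enumitem,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\hE}{\widehat{\E}}
\newcommand{\hP}{\widehat{\P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\hVar}{\widehat{\Var}}
\newcommand{\hcov}{\widehat{\mathrm{cov}}}
\newcommand{\Cover}{\mathrm{Cover}}
\newcommand{\Len}{\mathrm{Len}}
\newcommand{\hCover}{\widehat{\Cover}}
\newcommand{\hLen}{\widehat{\Len}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\lo}{\mathrm{lo}}
\newcommand{\hi}{\mathrm{hi}}
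\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\mc}{\mathcal}
\newcommand{\walk}{{\tt Grad-Walk}}

\title{Conformal Prediction with Near-Shortest Linear Intervals\\ in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A conformal predictor can be made more efficient by tuning the last linear layer of a model so as to minimize length subject to coverage. This program generalizes well, but it is non-convex, and the surrogates used to solve it carry no guarantee on length.

We give a polynomial-time approximation scheme for it that assumes nothing about the labels. For every fixed $\eps>0$ and every log-concave feature distribution, our algorithm has finite-sample coverage $1-\alpha$, and its average length is within a factor $1+\eps$ of the best interval with affine endpoints and coverage $1-\alpha+\eps$, up to an exponentially small additive term. Its output is a coin flip between two intervals of the same class. The main tool is a global optimization theorem for arbitrary bounded Lipschitz losses of a linear layer, valid when the features satisfy a Poincar\'e inequality. It also gives additive guarantees for other set shapes and efficiency losses. Under cryptographic assumptions, light-tailed features alone allow no constant-factor approximation, and polynomial dependence on $1/\eps$ is impossible even for Gaussian features.
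\end{abstract}

\section{Introduction}

Conformal prediction turns any trained model into a prediction set with valid coverage \citep{vovk2005}. How useful that set is depends on its size, which the conformalization step does not optimize. \citet{bai2022} proposed to optimize it directly. Their method, {\tt CP-Gen}, searches a class of prediction sets for the smallest one with the required empirical coverage. Their main application freezes the features of a neural network and searches over intervals whose two endpoints are linear in those features.

The statistics of this constrained empirical risk minimization (ERM) problem are favorable: an exact solution is nearly optimal within the class. Computing a solution is the obstacle. \citet{bai2022} replace the coverage constraint by a hinge loss, note that efficiency may be lost, and leave better optimization to future work. The loss can be unbounded. If the label equals $0$ with probability $0.95$ and $R$ otherwise, independently of the features, then the best $90\%$ interval is a point, while the hinge constraint forces a length of order $R$. A good algorithm has to decide which examples to give up on, and enumerating the possibilities takes time exponential in the dimension $d$.

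This paper shows that the problem can be solved to any fixed accuracy in polynomial time, under an assumption on the features only. The labels may be heavy-tailed, multimodal or discrete, and need not follow any linear model. Our contributions are the following.

\begin{itemize}[leftmargin=1em]
\item We introduce \walk, a search method for arbitrary bounded Lipschitz losses of a linear layer (Section~\ref{sec:general}). If the features have Poincar\'e constant $\Lambda$, it approximates the whole trade-off between two such losses in time $d^{O(1)}e^{O(\Lambda)}$. For log-concave features $\Lambda=O(\log d)$ by a theorem of \citet{klartag2023}, so the time is polynomial.

\item For intervals with affine endpoints, we obtain a multiplicative guarantee with no bound on the parameters or the labels (Section~\ref{sec:intervals}). Let $\OPT(\beta)$ be the least average length in the class at coverage $1-\beta$. Our main result (Theorem~\ref{thm:main} and Corollary~\ref{cor:lc}) gives coverage $1-\alpha$ and, with high probability,
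\[
\text{average length}\le(1+\eps)\,\OPT(\alpha-\eps)+\zeta ,
\]
in time polynomial in $d$ and $\log(1/\zeta)$ for each fixed $\eps$.

\item We prove two lower bounds that hold for prediction sets of any shape (Section~\ref{sec:hard}). With general sub-Gaussian features, no efficient method beats the trivial interval in the worst case. With Gaussian features, no scheme is polynomial in both $d$ and $1/\eps$.
\end{itemize}

The main idea is a dichotomy. Let $A$ be the unknown best layer and $A'$ the current one. If $(A-A')x$ is nearly independent of what the losses can see, it acts as a random intercept, and a search over intercepts matches $A$. Otherwise, a polynomial fit to the data has gradients that are correlated with $A-A'$. The Poincar\'e inequality bounds the total size of these gradients, so a random combination of them moves $A'$ toward $A$ with constant probability. This step may increase the loss. Progress is measured only by the distance to $A$.

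Our results concern complexity. The exponent of $d$ grows rapidly as $\eps\to0$, and we do not claim that the algorithm is practical as stated.

\subsection{Related work}

\paragraph{Optimizing the size of conformal sets}
Size is optimized within a class by \citet{yang2021}, \citet{bai2022}, \citet{kiyani2024}, \citet{lebars2025} and \citet{braun2026}, among others. These works do not give a polynomial-time guarantee for the non-convex program above with arbitrary labels. Another route is to estimate the conditional distribution of the label, which requires assumptions on it \citep{lei2014,ohn2026}.

\paragraph{Algorithms with size guarantees}
\citet{gao2025} compete with unions of intervals by dynamic programming. With covariates, they need an accurate estimate of the conditional distribution function. \citet{gollapudi2026} trade constant factors in miscoverage and size by rounding a linear program, as \citet{xie2020} do for chance-constrained covering problems. To our knowledge, ours is the first approximation scheme for high-dimensional linear intervals that leaves the conditional distribution unrestricted.

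\paragraph{Agnostic learning and robust regression}
Polynomial regression learns halfspaces under log-concave distributions, but it outputs a polynomial \citep{kalai2008}. Our closest technical predecessor is \citet{dkktz2021}. For Gaussian inputs, they find the relevant directions from the gradient outer product of a polynomial fit and average out the others; see \citet{dikz2025} for an iterative subspace method. We borrow this plan. Their analysis uses Hermite expansions and the independence of orthogonal Gaussian projections. In their place we use a variational problem of the kind that \citet{courtade2019} use to build Stein kernels, together with a random walk. Gradient outer products and Poincar\'e inequalities also meet in active subspace methods \citep{constantine2014}.

Our pruning step uses anti-concentration as in list-decodable regression \citep{karmalkar2019,raghavendra2020}. Those algorithms also tolerate corrupted features, which ours does not. They require a sum-of-squares certificate of anti-concentration \citep[see][]{bakshi2024}, and ours needs no certificate.

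\section{Preliminaries}

\paragraph{Linear intervals}
We write $X\in\R^d$ for the feature vector and $Y\in\R$ for the label. An affine function $g(x)=b+\theta^\top x$ has norm $\|g\|=(b^2+\|\theta\|^2)^{1/2}$. A \emph{linear interval} is $I(x)=[\lo(x),\hi(x)]$ with affine endpoints. It is empty where they cross. Define
\begin{gather*}
\Cover(I)=\P(Y\in I(X)),\qquad \Len(I)=\E[\hi(X)-\lo(X)]_+,\\
\OPT(\beta)=\inf\{\Len(I):\Cover(I)\ge1-\beta\}.
\end{gather*}
A \emph{mixture} draws an interval at random, independently for each example. Its coverage and length are the corresponding averages. Hats denote averages over a dataset $(x_i,y_i)_{i\le n}$, and $y_{\max}=\max_i|y_i|$. Running times count real arithmetic operations, random draws and loss evaluations. Throughout, $K,\Lambda\ge1$ and $\eps,\tau,\delta\in(0,1)$.

\paragraph{Conditions on the features}
\begin{assumption}\label{ass}
For known constants $K,\Lambda$:
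\begin{enumerate}[label=(A\arabic*),nosep]
\item (Tails) $\E|\theta^\top X|^j\le(Kj\|\theta\|)^j$ for all $\theta$ and all integers $j\ge1$.
\item (Poincar\'e) $\Var\,p(X)\le\Lambda\,\E\|\nabla p(X)\|^2$ for all polynomials $p$.
\item (Small balls) $\P(|g(X)|\le r\|g\|)\le Kr$ for all affine $g\ne0$ and $r\ge0$.
\end{enumerate}
\end{assumption}

After whitening, every log-concave distribution satisfies Assumption~\ref{ass} with an absolute $K$ and $\Lambda=O(\log(2d))$; see Appendix~\ref{app:main}. Section~\ref{sec:general} needs only the first two conditions. These also hold for any centered Lipschitz feature map of a Gaussian input, with constants determined by the Lipschitz constant.

Our optimization results concern a fixed dataset. Let $\|p\|_c$ be the Euclidean norm of the monomial coefficients of $p$, with inner product $\langle\cdot,\cdot\rangle_c$. We call the design $x_1,\dots,x_n$ \emph{$(K,\Lambda,J)$-regular} if
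\begin{align}
\hE|\theta^\top x|^j&\le(Kj\|\theta\|)^j&&\text{for all $\theta$ and $1\le j\le J$},\tag{R1}\label{R1}\\
\hVar\,p(x)&\le\Lambda\hE\|\nabla p(x)\|^2+J^{-1}\|p\|_c^2&&\text{for all $p$ of degree at most $J$}.\tag{R2}\label{R2}
\end{align}
We call it \emph{spread} if, in addition,
\begin{equation}
\hP(|g(x)|\le r\|g\|)\le Kr+1/J\qquad\text{for all affine $g\neq0$ and $r\ge0$}.\tag{R3}\label{R3}
\end{equation}
The conditions become stronger as $J$ grows. For fixed $J$, a polynomial number of samples satisfies them (Lemma~\ref{lem:sample}).

\section{Constrained ERM with general losses}\label{sec:general}

\subsection{Algorithm}

Consider a linear layer $x\mapsto Ax+b$ with a fixed number $k$ of outputs. Each example $i$ has two losses $\ell_{1,i},\ell_{2,i}:\R^k\to[0,1]$, which will represent coverage and efficiency. They are $H$-Lipschitz and otherwise arbitrary.

The basic operation is a regularized polynomial fit. Define the positive definite form
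\[
\mc E(h,p)=\Lambda\hE[\nabla h(x)^\top\nabla p(x)]+J^{-1}\langle h,p\rangle_c .
\]
For a vector $u\in[-1,1]^n$, let
\begin{equation}\label{eq:fit}
h_u=\operatorname*{argmin}_{\deg h\le J}\Big\{\tfrac12\mc E(h,h)-\hcov(u,h(x))\Big\},\qquad
M_u=\Lambda^2\,\hE[\nabla h_u(x)\nabla h_u(x)^\top].
\end{equation}
Here $\hcov(u,v)=\hE[uv]-\hE u\,\hE v$, also for complex vectors. Computing $h_u$ means solving a linear system of size at most $(d+1)^J$. Algorithm~\ref{alg:walk} uses the matrices $M_u$ as the covariance of a random walk. The finite frequency set $\Omega$, the coefficients in Line~\ref{line:coef} and the remaining parameters are specified in Appendix~\ref{app:walk}.

\begin{algorithm}[t]
\caption{Random walk along fitted gradients (\walk)}\label{alg:walk}
\begin{algorithmic}[1]
\REQUIRE Design $(x_i)$; losses $\ell_{a,i}$; frequencies $\Omega$; step size $\eta$; walk length $N$; restarts $R$.
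\FOR{each of $R$ restarts}
\STATE $A'\leftarrow0\in\R^{k\times d}$.
\FOR{each of $N$ steps}
\STATE For $a\in\{1,2\}$ and $\omega\in\Omega$, compute the Fourier coefficient $c_{a,\omega}(i)$ of $z\mapsto\ell_{a,i}(A'x_i+z)$.\label{line:coef}
\STATE $M\leftarrow\sum_uM_u$, where $u$ ranges over the real and imaginary parts of the vectors $c_{a,\omega}$.
\STATE Draw $\xi\sim\mathsf N(0,M)$. If $\xi\ne0$, add $\eta\xi/\|\xi\|$ to a uniformly random row of $A'$.
\ENDFOR
\ENDFOR
\ENSURE The list of all matrices $A'$ visited.
\end{algorithmic}
\end{algorithm}

\subsection{Theory}

The next theorem says that any bounded layer is matched, on both losses at once, by a listed layer with a random intercept. The proof is in Appendix~\ref{app:walk}.

\begin{theorem}[Decoupling]\label{thm:walk}
For all $k,K,B,H,\tau$ there are constants $J,C$ with the following property. On a $(K,\Lambda,J)$-regular design, \walk{} runs in time $n(2d)^Ce^{C\Lambda}\log(e/\delta)$. For each fixed $(A,b)$ with $\|A\|_F,\|b\|\le B$, with probability at least $1-\delta$ its list contains an $A'$ such that $\|A-A'\|_F\le B$ and
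\begin{equation}\label{eq:decouple}
\Big|\frac1n\sum_{i=1}^n\ell_{a,i}(Ax_i+b)-\E_Z\,\frac1n\sum_{i=1}^n\ell_{a,i}(A'x_i+Z)\Big|\le\tau,\qquad a=1,2.
\end{equation}
Here $Z=b+(A-A')x_{i'}$ for a uniformly random index $i'$, and $(\E\|Z\|^2)^{1/2}\le3KB$.
\end{theorem}

The law of $Z$ is unknown, but it lives in a space of constant dimension. We can therefore put the intercept on a grid and find the best mixture by a linear program. With one constraint besides normalization, this program has an optimal solution supported on two candidates. This solves {\tt CP-Gen} to additive accuracy for general shapes.

\begin{corollary}[General prediction sets]\label{cor:general}
Let $C_{z,t}(x)=\{y:\sigma(z;x,y)\le t\}$, where $\sigma$ is $H$-Lipschitz in $z\in\R^k$. Let the efficiency loss of $C_{z,t}$ on each example lie in $[0,1]$ and be $H$-Lipschitz in $(z,t)$. Suppose that some predictor $x\mapsto C_{Ax+b,t}(x)$ with $\|A\|_F,\|b\|,|t|\le B$ has empirical coverage at least $1-\alpha$ and efficiency loss $v$.

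There are $J,C$ depending only on $k,K,B,H,\eps$ such that, on a $(K,\Lambda,J)$-regular design, one can find a mixture of two predictors of the form $C_{A'x+b',t'}$ with empirical coverage at least $1-\alpha-\eps$ and efficiency loss at most $v+\eps$. The algorithm takes time $n(2de^{\Lambda}\log(e/\delta))^C$ and succeeds with probability at least $1-\delta$.
\end{corollary}

\paragraph{A single loss}
With only one loss no mixture is needed, since some value of $Z$ is at least as good as the average. For example, take labels $y_i=\pm1$ and the ramp loss $\min\{1,[1-y_iz/\rho]_+\}$. It dominates the classification error, and by \eqref{R3} exceeds it on average by at most $K\rho+1/J$ for a unit-norm affine function. Theorem~\ref{thm:walk}, Lemma~\ref{lem:sample} and the VC bound thus give a \emph{proper} agnostic learner for halfspaces under every log-concave marginal, with excess error $\eps$ and time polynomial in $d$ for fixed $\eps$. \citet{dkktz2021} proved this for Gaussian marginals, with a better dependence on $\eps$.

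\section{Near-shortest prediction intervals}\label{sec:intervals}

\subsection{Algorithm}

An additive error proportional to the norm of the layer is not enough for intervals. When the features are informative, the best interval can be arbitrarily shorter than the range of its center. We therefore locate the center first, halving the error repeatedly. This is possible because \walk{} returns linear functions: we can subtract one from the labels, rescale, and face a problem of the same form.

\begin{proposition}[Locating the center]\label{prop:local}
For all $K$ and $\gamma\in(0,1)$ there are $J,C_0$ with the following property. Let the design be $(K,\Lambda,J)$-regular and spread. Let $\mc S=\{s_0,s_0/2,\dots,s_0/2^{j_0}\}$, where $s_0>0$ and $s_0\ge4Ky_{\max}/\gamma$. With at most $4/\gamma$ calls to \walk{} per scale, one can compute lists $\mc F_s$, $s\in\mc S$, of at most $4/\gamma$ affine functions each, such that the following holds.

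For each fixed affine $c$ and $t\ge0$ with $\hP(|y-c(x)|\le t)\ge\gamma$, with probability at least $1-\delta$, every $\mc F_s$ with $s\ge C_0t$ contains an $f$ with $\|f-c\|\le s$.
\end{proposition}

The proof is in Appendix~\ref{app:local}. For every $s\in\mc S$ and $f\in\mc F_s$, we then run \walk{} with $k=2$ on the residuals $(y_i-f(x_i))/s$, using a smoothed coverage indicator and a truncated length as the two losses. Adding a grid of intercepts gives a list of candidate intervals.

\subsection{Theory}

This list approximates every point of the coverage--length trade-off, however the labels were chosen. Write $L_\zeta=\log(e+y_{\max}/\zeta)$. The proof is in Appendix~\ref{app:frontier}.

\begin{theorem}[Approximation scheme on a dataset]\label{thm:frontier}
For all $K,\eps$ there are $J,C$ and an algorithm with the following property. Given a $(K,\Lambda,J)$-regular spread design, arbitrary labels and $\zeta>0$, it outputs a list of linear intervals in time $(2nde^\Lambda L_\zeta\log(e/\delta))^C$. The list contains the empty interval $[1,0]$ and the interval $[-y_{\max},y_{\max}]$. For each fixed linear interval $I^\star$, with probability at least $1-\delta$ some mixture $\pi$ of listed intervals satisfies
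\[
\hCover(\pi)\ge\hCover(I^\star)-\eps,\qquad\hLen(\pi)\le(1+\eps)\hLen(I^\star)+\zeta .
\]
\end{theorem}

\subsection{Valid coverage via reconformalization}

Algorithm~\ref{alg:main} selects the best mixture and then applies the reconformalization step of \citet{bai2022}.

\begin{algorithm}[t]
\caption{Conformal prediction with near-shortest linear intervals}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE Datasets $D_{\rm cal},D_{\rm recal}$ of size $n$ each; $0<\eps<\alpha<1$; $\zeta,\delta$. Set $\eps'=\eps/10$.
\STATE Run Theorem~\ref{thm:frontier} on $D_{\rm cal}$ with $(3K,\eps',\zeta/2,\delta/4)$ in place of $(K,\eps,\zeta,\delta)$.
\STATE Replace each listed interval of empirical coverage below $\eps'$ by $[1,0]$.\label{line:prune}
\STATE Among mixtures of two listed intervals with $\hCover\ge1-\alpha+3\eps'$, let $\widehat\pi$ minimize $\hLen$.\label{line:select}
\STATE For each $(x,y)\in D_{\rm recal}$, draw $[\lo,\hi]\sim\widehat\pi$ and compute the score $\max\{\lo(x)-y,\,y-\hi(x)\}$.
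\STATE Let $\widehat t$ be the $\lceil(1-\alpha)(n+1)\rceil$-th smallest score, or $+\infty$ if this index exceeds $n$.
\ENSURE $\widehat C(x)=[\lo(x)-\widehat t,\ \hi(x)+\widehat t\,]$, with a fresh draw $[\lo,\hi]\sim\widehat\pi$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Main result]\label{thm:main}
Let the data and the test example be i.i.d. There is $C=C(K,\eps)$ such that the following holds for $n\ge(2d\Lambda/\delta)^C$.
\begin{enumerate}[label=(\alph*)]
\item (Coverage) For every distribution, $\P(Y\in\widehat C(X))\ge1-\alpha$.
\item (Length) Suppose $X$ satisfies Assumption~\ref{ass}, and let the law of $Y$ given $X$ be arbitrary. With probability at least $1-\delta$ over the data and the training randomness,
\[
\Len(\widehat C)\le(1+\eps)\,\OPT(\alpha-\eps)+\zeta .
\]
\item (Time) Algorithm~\ref{alg:main} runs in time $(ne^\Lambda L_\zeta)^C$.
\end{enumerate}
\end{theorem}

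\begin{corollary}[Log-concave features]\label{cor:lc}
Let $X$ have any unknown log-concave distribution. After whitening on a separate sample, conclusions (a) and (b) hold with $(2d/\delta)^{C(\eps)}$ samples and time $(2dL_\zeta/\delta)^{C(\eps)}$.
\end{corollary}

Both are proved in Appendix~\ref{app:main}. Randomization can shorten intervals by itself \citep{min2026}. It appears here because a competitor in the class can already randomize, by using features that are irrelevant to the label as a source of noise. Our coin replaces that noise.

\section{Computational lower bounds}\label{sec:hard}

In this section a learner may output prediction sets of any shape, as long as membership can be tested in randomized polynomial time. We use two standard problems, in the usual finite-precision model.

\emph{Learning parity with noise} (LPN) asks to distinguish samples $(z,\langle s,z\rangle+e\bmod2)$ from uniform ones. Here $s,z\in\{0,1\}^N$ are uniform, $s$ is shared by all samples, and $e$ is Bernoulli noise. We assume that for every constant noise rate in $(0,1/2)$, algorithms of time $2^{O(\sqrt N\log N)}$ have advantage $o(1)$. For comparison, the algorithm of \citet{blum2003} takes time $2^{O(N/\log N)}$.

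\emph{Continuous learning with errors} (CLWE) asks to distinguish samples $(X,\ \omega\theta^\top X+e\bmod1)$ from samples whose second entry is uniform and independent. Here $X\sim\mathsf N(0,I_d)$, $\theta$ is a hidden random unit vector, $\omega=\sqrt{2d/\pi}$ and $e\sim\mathsf N(0,d^{-2})$. By \citet{bruna2021}, a polynomial-time distinguisher yields a polynomial-time quantum algorithm that approximates worst-case lattice problems within polynomial factors.

\begin{proposition}\label{prop:hard}\leavevmode
\begin{enumerate}[label=(\alph*)]
\item Assume the above hardness of LPN, and fix $\beta,\lambda\in(0,1)$. Along a sequence $d\to\infty$ there are families of distributions with $Y\in[0,1]$ and $\OPT(\beta)\le\lambda$, whose features are $O(1)$-sub-Gaussian with covariance at least $(\beta/3)I_d$, with the following property. Every polynomial-time learner with coverage $1-\alpha$ on the family has $\E|\widehat C(X)\cap[0,1]|\ge1-\alpha-o(1)$ on some member.
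\item Assume CLWE has no polynomial-time distinguisher. For $\alpha=0.1$ and Gaussian features, no learner achieves (a) and (b) of Theorem~\ref{thm:main} in time polynomial in $d$, $1/\eps$, $1/\delta$ and $L_\zeta$ jointly.
\end{enumerate}
\end{proposition}

In (a), a random interval that ignores the data already achieves length $1-\alpha$. The proof, in Appendix~\ref{app:hard}, adapts the interpolation of parities used by \citet{daniely2016}. Part (b) follows the use of CLWE for agnostic learning by \citet{tiegel2023}.

\section{Conclusion}

Minimizing the length of a linear interval subject to coverage admits a polynomial-time approximation scheme for all log-concave features and arbitrary labels, with finite-sample validity. Other bounded Lipschitz efficiency losses admit an additive scheme. It remains open whether the coin can be removed, what the best exponent is as a function of $\eps$, and whether the number of outputs can grow with the dimension.

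\appendix

\section{Proof of Theorem~\ref{thm:walk} and Corollary~\ref{cor:general}}\label{app:walk}

No constant in the appendices depends on $n$, $d$ or $\Lambda$.

\subsection{Two lemmas}

The first lemma uses the classical Meixner--Pollaczek generating function; see \citet{bizeul2025} for sharp results of this kind.

\begin{lemma}\label{lem:approx}
For all $K',\tau>0$ there are a complex polynomial $q$ and an integer $J_0$ such that $\E|e^{\ii W}-q(W)|\le\tau$ for every real random variable $W$ with $\E|W|^j\le(K'j)^j$ for $1\le j\le J_0$.
\end{lemma}

\begin{proof}
Let $a=2eK'$. The map $z(w)=\frac4{\pi a}\arctan w$ sends the unit disc onto the strip $|\mathrm{Re}\,z|<1/a$. It satisfies $z(0)=0$, and $z(w_0)=\ii$ for $w_0=\ii\tanh(\pi a/4)$. For real $t$, expand $e^{tz(w)}=\sum_jP_j(t)w^j$. Each $P_j$ is a polynomial of degree at most $j$, and Cauchy's estimate gives $|P_j(t)|\le e^{|t|/a}$. Since $|w_0|<1$, for $D$ large the polynomial $q(t)=\sum_{j\le D}P_j(t)w_0^j$ satisfies
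\[
|e^{\ii t}-q(t)|\le(\tau/8)e^{|t|/a}\qquad\text{for all }t\in\R .
\]
Take $J_0\ge D+1$. The event $|W|>T$ contributes at most $\E[|W|(1+|q(W)|)]/T$ to the error. Choose $T$ so that the moment bounds make this at most $\tau/2$.

Require also $J_0\ge2T/a$. Markov's inequality for a Poisson variable gives $e^{|t|/a}\le2\sum_{j\le J_0}(|t|/a)^j/j!$ whenever $|t|\le T$. Using $j^j\le e^jj!$, the event $|W|\le T$ contributes at most $(\tau/8)\cdot2\sum_j(eK'/a)^j\le\tau/2$.
\end{proof}

\begin{lemma}\label{lem:grad}
For all $K,B',\tau$ there are $J_1,L$ such that the following holds on any $(K,\Lambda,J)$-regular design with $J\ge J_1$. For all $u\in[-1,1]^n$ and $\|\theta\|\le B'$,
\[
\operatorname{tr}M_u\le\Lambda,\qquad|\hcov(u,e^{\ii\theta^\top x})|\le\tau+L\sqrt{\theta^\top M_u\theta}.
\]
\end{lemma}

\begin{proof}
Write $h=h_u$. The optimality condition for \eqref{eq:fit} is $\mc E(h,p)=\hcov(u,p(x))$ for all $p$ of degree at most $J$. It extends linearly to complex $p$. Taking $p=h$ and using \eqref{R2},
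\[
\mc E(h,h)=\hcov(u,h(x))\le(\hVar\,h(x))^{1/2}\le\mc E(h,h)^{1/2}.
\]
Hence $\mc E(h,h)\le1$, which gives $\operatorname{tr}M_u\le\Lambda$ and $\|h\|_c\le\sqrt J$.

Let $q(t)=\sum_{j\le D}q_jt^j$ and $J_0$ come from Lemma~\ref{lem:approx} with $K'=KB'$ and accuracy $\tau/4$. Take $J_1\ge\max\{J_0,2D\}$ and put $p(x)=q(\theta^\top x)$. By \eqref{R1} and $|u-\hE u|\le2$,
\[
|\hcov(u,e^{\ii\theta^\top x}-p(x))|\le\tau/2 .
\]
The optimality condition and Cauchy--Schwarz give
\begin{align*}
|\hcov(u,p(x))|&=\big|\Lambda\hE[q'(\theta^\top x)\,\theta^\top\nabla h(x)]+J^{-1}\langle h,p\rangle_c\big|\\
&\le(\hE|q'(\theta^\top x)|^2)^{1/2}\sqrt{\theta^\top M_u\theta}+J^{-1/2}\|p\|_c .
\end{align*}
By \eqref{R1}, the first factor is at most a constant $L$. Multinomial coefficients of order $j$ are at most $j!$, so $\|(\theta^\top x)^j\|_c^2\le j!\,\|\theta\|^{2j}$. Thus $\|p\|_c$ is also bounded by a constant, and the last term is at most $\tau/2$ once $J_1$ is large.
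\end{proof}

\subsection{Proof of Theorem~\ref{thm:walk}}

\paragraph{Step 1: Fourier coefficients.}
Let $T=24KB/\tau$. There is a finite set $\Omega\subset\R^k$, depending only on $k,H,T,\tau$, such that every $H$-Lipschitz $\psi:\R^k\to[0,1]$ has an approximation $\widetilde\psi(z)=\sum_{\omega\in\Omega}c_\omega e^{\ii\omega^\top z}$ with
\[
|c_\omega|\le1,\qquad0\le\widetilde\psi\le1\ \text{ on }\R^k,\qquad|\psi-\widetilde\psi|\le\tau/8\ \text{ on }[-T,T]^k .
\]
To construct it, extend $\psi$ from the cube by reflections to a $4T$-periodic $H$-Lipschitz function. Replace this by a step function on a fine grid, and take a Fej\'er mean of high order. Fej\'er means preserve the range $[0,1]$, contract the supremum norm, and converge uniformly over $H$-Lipschitz functions. Each $c_\omega$ is a fixed linear combination of finitely many values of $\psi$. Line~\ref{line:coef} of Algorithm~\ref{alg:walk} computes these coefficients for $\psi(z)=\ell_{a,i}(A'x_i+z)$.

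\paragraph{Step 2: A sufficient condition for \eqref{eq:decouple}.}
Fix $A'$ such that $\Delta=A-A'$ has $\|\Delta\|_F\le B$. Let $M$ be the matrix computed at $A'$. Call $A'$ \emph{good} if every row $\Delta_j$ satisfies $\Delta_j^\top M\Delta_j\le\kappa$, for a constant $\kappa>0$ chosen below.

Let $Z_i=b+\Delta x_i$. By \eqref{R1}, $(\hE\|Z_i\|^2)^{1/2}\le B+2KB\le3KB$, so $\hP(\|Z_i\|>T)\le\tau/8$. The first average in \eqref{eq:decouple} evaluates the $i$-th function $\psi$ at $Z_i$. The second evaluates it at $Z_{i'}$ for an independent index $i'$. Replacing each $\psi$ by $\widetilde\psi$ changes each average by at most $\tau/4$. After the replacement, their difference equals
\begin{equation}\label{eq:sum}
\sum_{\omega\in\Omega}e^{\ii\omega^\top b}\,\hcov\big(c_{a,\omega},\,e^{\ii(\Delta^\top\omega)^\top x}\big).
\end{equation}
Split each $c_{a,\omega}$ into its real and imaginary parts. Apply Lemma~\ref{lem:grad} with $B'=B\max_\Omega\|\omega\|$ and accuracy $\tau/(8|\Omega|)$; this fixes $J\ge2$ and $L$. If $A'$ is good, then $M_u\preceq M$ and the triangle inequality give
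\[
\sqrt{(\Delta^\top\omega)^\top M_u(\Delta^\top\omega)}\le\|\omega\|_1\sqrt\kappa .
\]
Choose $\kappa$ so that $L\max_\Omega\|\omega\|_1\sqrt\kappa\le\tau/(8|\Omega|)$. Then \eqref{eq:sum} has modulus at most $\tau/2$. So every good $A'$ satisfies \eqref{eq:decouple}.

\paragraph{Step 3: Progress.}
Lemma~\ref{lem:grad} gives $\operatorname{tr}M\le4|\Omega|\Lambda$. Set
\[
\eta=\sqrt{\kappa/(80|\Omega|\Lambda)},\qquad N=\lceil B^2/\eta^2\rceil=O(\Lambda).
\]
Suppose $A'$ is not good, and let row $j$ have $\Delta_j^\top M\Delta_j>\kappa$. Then $\Delta_j^\top\xi\ge\sqrt\kappa$ with probability at least $0.15$. By Markov's inequality, $\|\xi\|^2>80|\Omega|\Lambda$ with probability at most $0.05$. Hence with probability at least $1/(10k)$ the walk picks row $j$ and $\Delta_j^\top\xi/\|\xi\|\ge\eta$. In that case
\[
\big\|\Delta_j-\eta\xi/\|\xi\|\big\|^2\le\|\Delta_j\|^2-\eta^2 .
\]
Initially $\|\Delta\|_F^2\le B^2$, and $\Delta=0$ is good. So a run of such steps reaches a good matrix within $N$ steps, keeping $\|\Delta\|_F\le B$ throughout. Each restart therefore succeeds with probability at least $(10k)^{-N}=e^{-O(\Lambda)}$, and $R=\lceil(10k)^N\log(1/\delta)\rceil$ restarts suffice. Each step takes time $n(2d)^{O(1)}$. \qed

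\subsection{Proof of Corollary~\ref{cor:general}}

Let $\rho\in(0,1)$ be small. For every $t'$ in a $\rho$-grid of $[-B,B+1]$, run \walk{} with $\tau=\rho$ and the losses
\[
\ell_{1,i}(z)=\big[1-[\sigma(z;x_i,y_i)-t']_+/\rho\big]_+,\qquad\ell_{2,i}(z)=\text{efficiency loss of $C_{z,t'}$ on example $i$}.
\]
The candidates are $C_{A'x+b',\,t'+(H+1)\rho}$, where $A'$ is listed and $b'$ lies in a $\rho$-net of the ball of radius $3KB/\rho$.

Consider the run with $t'\in[t,t+\rho]$, and take $A',Z$ from Theorem~\ref{thm:walk}. Let $b'$ be the net point nearest to $Z$. Except with probability $\rho$ we have $\|b'-Z\|\le\rho$. In that case the candidate covers every example with $\ell_{1,i}(A'x_i+Z)>0$. So this mixture has coverage at least $1-\alpha-2\rho$ and efficiency loss at most $v+2\rho+H(H+3)\rho$. Take $\rho$ small enough that both errors are at most $\eps$, and return the most efficient two-candidate mixture with coverage at least $1-\alpha-\eps$. \qed

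\section{Proof of Proposition~\ref{prop:local}}\label{app:local}

For $\rho>0$ put $\rho_1=9K\rho/\gamma$ and $\rho_2=\rho+4K\rho_1/\gamma$. Fix $\rho$ so small that $\rho_1\le1/4$ and $8K\rho_2\le\gamma^2/32$. Let $C_0=\max\{1/\rho,4K/\gamma\}$. Take $J\ge32/\gamma^2$, and large enough for the calls to Theorem~\ref{thm:walk} below.

\paragraph{Construction.}
Set $\mc F_{s_0}=\{0\}$. Let $\phi$ be the piecewise linear function that equals $1$ on $[-\rho,\rho]$ and $0$ outside $[-2\rho,2\rho]$. Given $\mc F_s$, run \walk{} for each $f\in\mc F_s$, with $k=B=1$, $\tau=\gamma/2$, failure probability $\delta/|\mc S|$, and both losses equal to
\[
\ell_i(z)=\phi\big((y_i-f(x_i))/s-z\big).
\]
Form the candidates $g(x)=f(x)+s(\theta'^\top x+b')$, where $\theta'$ is listed and $b'$ lies in a $\rho$-grid of $[-1,1]$. Keep $g$ if the set $E_g=\{i:|y_i-g(x_i)|\le\rho_2s\}$ has $\hP(E_g)\ge\gamma/2$. Let $\mc F_{s/2}$ be a maximal set of kept candidates with pairwise distances greater than $s/4$.

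\paragraph{Size of the lists.}
For distinct $g,g'\in\mc F_{s/2}$, condition \eqref{R3} gives
\[
\hP(E_g\cap E_{g'})\le\hP(|g(x)-g'(x)|\le2\rho_2s)\le8K\rho_2+1/J\le\gamma^2/16 .
\]
If there were $m=\lceil4/\gamma\rceil$ members, their sets would have a union of mass at least
\[
\frac{m\gamma}2-\binom m2\frac{\gamma^2}{16}\ge2-\frac{10}{16}>1 .
\]
So $|\mc F_{s/2}|\le4/\gamma$. On a design that is not spread we truncate the list to this size, so the running time is always bounded.

\paragraph{The first scale.}
We have $|c(x)|\le y_{\max}+t$ on a $\gamma$ fraction of the data. Applying \eqref{R3} with $r=\gamma/(2K)$ shows that $\|c\|\le(2K/\gamma)(y_{\max}+t)$. This is at most $s_0$ when $s_0\ge C_0t$.

\paragraph{Induction.}
Suppose $s/2\ge C_0t$ and some $f\in\mc F_s$ has $\|f-c\|\le s$. Write $c(x)=f(x)+s(\theta^\top x+b)$, so that $\|\theta\|,|b|\le1$. Since $t\le\rho s$, the average of $\ell_i(\theta^\top x_i+b)$ is at least $\gamma$.

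The call for $f$ uses fresh randomness. By Theorem~\ref{thm:walk}, except with probability $\delta/|\mc S|$, it lists a $\theta'$ whose decoupled average in \eqref{eq:decouple} is at least $\gamma/2$. Some index $i$ attains at least this average. Hence there is a number $a$ with
\[
\hP\big(|a-(\theta-\theta')^\top x|\le2\rho\big)\ge\gamma/2 .
\]
The affine function inside has norm at least $\|\theta-\theta'\|$, so \eqref{R3} forces $\|\theta-\theta'\|\le8K\rho/\gamma$. Some candidate $g$ therefore has $\|g-c\|\le\rho_1s$.

By \eqref{R1}, $\hE|g(x)-c(x)|\le2K\rho_1s$. So $|g(x)-c(x)|\le4K\rho_1s/\gamma$ outside a $\gamma/2$ fraction of the data. It follows that $\hP(E_g)\ge\gamma/2$, and $g$ is kept. By maximality, some member of $\mc F_{s/2}$ is within $s/4$ of $g$, and thus within $s/2$ of $c$. A union bound over the scales completes the proof. \qed

\section{Proof of Theorem~\ref{thm:frontier}}\label{app:frontier}

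Take $J\ge4/\eps$, and large enough for the calls below. We first record a bound on the half-width. Suppose $I=[c-w,c+w]$ has $\hCover(I)\ge\eps$ and $w\ne0$. Then $\hP(w(x)\ge0)\ge\eps$, and \eqref{R3} gives $\hP(|w(x)|\le\eps\|w\|/(4K))\le\eps/2$. Since $\hLen(I)=2\hE[w(x)]_+$,
\begin{equation}\label{eq:width}
\hCover(I)\ge\eps\quad\Longrightarrow\quad\|w\|\le(4K/\eps^2)\,\hLen(I).
\end{equation}

\paragraph{Construction.}
If $y_{\max}=0$, the two default intervals suffice. Otherwise let $\gamma=\eps/2$, take $C_0$ from Proposition~\ref{prop:local}, and set $C_1=\max\{4K/\eps^2,\,C_0/\eps\}$. Run that proposition from $s_0=2C_1y_{\max}\ge4Ky_{\max}/\gamma$ down to the first scale that is at most $\zeta$. There are $O(L_\zeta)$ scales.

Let $T>1$ be a large constant. For each $s\in\mc S$ and $f\in\mc F_s$, put $r_i=(y_i-f(x_i))/s$. Run \walk{} with $k=2$, $B=3$, $\tau=T^{-2}$ and
\[
\ell_{1,i}(z)=\big[1-T\max\{z_1-r_i,\ r_i-z_2,\ 0\}\big]_+,\qquad\ell_{2,i}(z)=\min\{[z_2-z_1]_+/T,\ 1\}.
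\]
Use failure probability $\delta/2$ in both stages. For each listed $A'$, with rows $A'_1,A'_2$, and each $z\in T^{-1}\mathbb Z^2$ with $\|z\|\le T+2$, output
\[
I_{A',z}(x)=\big[f(x)+s(A_1'^\top x+z_1-2/T),\ \ f(x)+s(A_2'^\top x+z_2+2/T)\big].
\]
The time bound follows from Theorem~\ref{thm:walk}.

\paragraph{Choice of scale.}
Write $I^\star=[c-w,c+w]$ and $\lambda=\hLen(I^\star)$. If $\hCover(I^\star)\le\eps$, the empty interval works. If $\lambda\ge2y_{\max}$, the interval $[-y_{\max},y_{\max}]$ works. Assume that neither holds.

Markov's inequality gives $\hP(w(x)>\lambda/\eps)\le\eps/2$, so $\hP(|y-c(x)|\le\lambda/\eps)\ge\gamma$. Let $s$ be the smallest scale with $s\ge C_1\lambda$. It exists because $\lambda<2y_{\max}$, and it satisfies
\begin{equation}\label{eq:scale}
s\le2C_1\lambda+\zeta .
\end{equation}
Proposition~\ref{prop:local} provides $f\in\mc F_s$ with $\|f-c\|\le s$, and \eqref{eq:width} gives $\|w\|\le s$. So the endpoints of $I^\star$ are the two coordinates of $f(x)\mathbf 1+s(Ax+b)$, where $\|A\|_F,\|b\|\le3$.

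Take $A'$ and $Z$ from Theorem~\ref{thm:walk} for this $(A,b)$. Define $\pi$ as follows. If $\|Z\|>T$, use the empty interval. Otherwise use $I_{A',z}$, where $z$ is the grid point nearest to $Z$.

\paragraph{Coverage.}
We have $\ell_{1,i}(Ax_i+b)=1$ on every example covered by $I^\star$. If $\|Z\|\le T$, then $I_{A',z}$ covers every example with $\ell_{1,i}(A'x_i+Z)>0$. By \eqref{eq:decouple} and $\E\|Z\|\le9K$,
\[
\hCover(\pi)\ge\hCover(I^\star)-T^{-2}-9K/T .
\]

\paragraph{Length.}
Let $W$ be the second coordinate minus the first coordinate of $A'x_i+Z$, with $i$ uniform and independent of $Z$. Since $\|A'\|_F\le6$, condition \eqref{R1} gives $\E W^2\le C_2$ for a constant $C_2$ depending only on $K$. By \eqref{eq:decouple} for the second loss,
\[
\E[W]_+\le\E\min\{[W]_+,T\}+\E W^2/T\le\lambda/s+(1+C_2)/T .
\]
Rounding and padding add at most $6s/T$ to the length. Hence $\hLen(\pi)\le\lambda+s(7+C_2)/T$.

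Choose $T$ so that $T^{-2}+9K/T\le\eps$ and $(7+C_2)/T\le\eps/(2C_1)$. Then the coverage bound holds, and \eqref{eq:scale} gives $\hLen(\pi)\le(1+\eps)\lambda+\zeta$. \qed

\section{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:lc}}\label{app:main}

\begin{lemma}\label{lem:sample}
For all $K,J$ and $\eps_1>0$ there is $C$ such that, under Assumption~\ref{ass} and for $n\ge(2d\Lambda/\delta)^C$, the following hold with probability at least $1-\delta/2$.
\begin{enumerate}[label=(\roman*),nosep]
\item The design is $(3K,\Lambda,J)$-regular and spread. Regularity needs only (A1) and (A2).
\item $|\hCover(I)-\Cover(I)|\le\eps_1$ for all linear intervals $I$.
\item $|\hE[w(x)]_+-\E[w(X)]_+|\le\eps_1\|w\|$ for all affine $w$.
\end{enumerate}
\end{lemma}

\begin{proof}
By (A1) and H\"older's inequality, monomials of degree at most $2J$ have bounded second moments. By Chebyshev's inequality and a union bound, with probability at least $1-\delta/8$ all their empirical means are accurate to
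\[
\nu=O\Big(\sqrt{(d+1)^{2J}/(n\delta)}\Big).
\]
For $C$ large, this gives $\hE(\theta^\top x)^{2j}\le(2Kj)^{2j}+1\le(3Kj)^{2j}$ for all unit $\theta$ and $j\le J$. Cauchy--Schwarz then gives \eqref{R1}.

The quadratic form $p\mapsto\Var\,p(X)-\Lambda\E\|\nabla p(X)\|^2$ is nonpositive by (A2). In the monomial basis it has size at most $(d+1)^J$, and its empirical version differs by $O(\Lambda\nu)$ in each entry. For $C$ large the difference has operator norm at most $1/J$, which is \eqref{R2}.

Condition \eqref{R3} and statement (ii) follow from (A3) and the VC inequality, since intersections of two halfspaces in $\R^{d+1}$ have VC dimension $O(d)$. For (iii), symmetrization and contraction bound the expected supremum over $\|w\|\le1$ by $O(\sqrt{(1+\E\|X\|^2)/n})=O(K\sqrt{d/n})$. Markov's inequality and homogeneity finish the proof.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:main}.}
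Line~\ref{line:select} of Algorithm~\ref{alg:main} is always feasible, because $[-y_{\max},y_{\max}]$ has empirical coverage $1$. Given $\widehat\pi$, the recalibration scores and the test score are i.i.d. Moreover $Y\in\widehat C(X)$ exactly when the test score is at most $\widehat t$. The usual rank argument gives (a). Part (c) follows from Theorem~\ref{thm:frontier} and enumeration of pairs.

For (b), work on the event of Lemma~\ref{lem:sample} with $\eps_1=\eps'^3/(24K)$. By (iii) and \eqref{eq:width}, applied with $3K$ and $\eps'$,
\begin{equation}\label{eq:rel}
\hCover(I)\ge\eps'\quad\Longrightarrow\quad|\Len(I)-\hLen(I)|\le\eps'\,\hLen(I).
\end{equation}
Fix $I^\star$ with $\Cover(I^\star)\ge1-\alpha+\eps$ and $\Len(I^\star)\le\OPT(\alpha-\eps)+\zeta/10$. Then $\hCover(I^\star)\ge1-\alpha+9\eps'$, and $\hLen(I^\star)\le\Len(I^\star)/(1-\eps')$ by \eqref{eq:rel}.

Except with probability $\delta/4$, Theorem~\ref{thm:frontier} provides a mixture with empirical coverage at least $1-\alpha+8\eps'$ and empirical length at most $(1+\eps')\hLen(I^\star)+\zeta/2$. Line~\ref{line:prune} lowers its coverage by at most $\eps'$ and does not increase its length. An optimal mixture can be supported on two intervals, so $\hLen(\widehat\pi)$ obeys the same bound. Each component of $\widehat\pi$ is either $[1,0]$ or satisfies \eqref{eq:rel}. Therefore
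\[
\Len(\widehat\pi)\le\frac{(1+\eps')^2}{1-\eps'}\Big(\OPT(\alpha-\eps)+\frac\zeta{10}\Big)+(1+\eps')\frac\zeta2\le(1+\eps)\OPT(\alpha-\eps)+\zeta .
\]
Also $\Cover(\widehat\pi)\ge1-\alpha+2\eps'$ by (ii). By Hoeffding's inequality, except with probability $\delta/4$, the number of nonpositive recalibration scores is at least $(1-\alpha+\eps')n\ge(1-\alpha)(n+1)$. Then $\widehat t\le0$, so $\Len(\widehat C)\le\Len(\widehat\pi)$. \qed

\paragraph{Proof of Corollary~\ref{cor:lc}.}
We use three facts about a log-concave $X$, with an absolute constant $C$. For every affine $g$ that is not almost surely zero, Borell's moment inequality and the degree-one case of \citet{carbery2001} give
\[
(\E|g(X)|^j)^{1/j}\le Cj\,(\E g(X)^2)^{1/2},\qquad\P\big(|g(X)|\le r(\E g(X)^2)^{1/2}\big)\le Cr .
\]
By \citet{klartag2023} and Cheeger's inequality, the Poincar\'e constant of $X$ is at most $C\log(2d)\,\|\mathrm{Cov}(X)\|_{\rm op}$.

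The class of linear intervals is invariant under affine changes of coordinates. We may assume that the covariance is nonsingular, since the affine hull of the support is almost surely that of $d+1$ samples. Whiten using a separate sample of size polynomial in $d/\delta$. By the moment bound and Chebyshev's inequality, with probability at least $1-\delta/2$ the new coordinates satisfy $\|\E X\|\le1$ and $I_d/2\preceq\mathrm{Cov}(X)\preceq2I_d$. Then $\|g\|^2/6\le\E g(X)^2\le4\|g\|^2$.

The three facts now give Assumption~\ref{ass} with an absolute $K$ and $\Lambda=O(\log(2d))$. Thus $e^\Lambda$ is polynomial in $d$, and Theorem~\ref{thm:main} applies with $\delta/2$. \qed

\section{Proof of Proposition~\ref{prop:hard}}\label{app:hard}

For labels in $[0,H]$, define the \emph{gain} of a learner as
\[
\P(Y\in\widehat C(X))-\E|\widehat C(X)\cap[0,H]|/H .
\]
To estimate it, train the learner and test membership of a fresh label and of an independent uniform label. This gives an unbiased estimate in $[-1,1]$. The gain is zero when $Y$ is uniform and independent of $X$. So a learner with positive gain distinguishes the data from that null distribution.

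\paragraph{(a)}
Choose $m$ with $2^{-m}\le\lambda$. Take $m$ independent LPN secrets $s_j$ and noise rate $\beta/(3m)$. For a uniform $z$, let $b_1,\dots,b_m$ be the noisy parities, and set
\[
Y=\sum_{j=1}^m2^{-j}b_j+2^{-m}U,\qquad U\sim\mathrm{Unif}[0,1].
\]
By Hoeffding's inequality, the integer $\langle s_j,z\rangle$ lies in a window of $D=O(\sqrt N)$ consecutive integers except with probability $\beta/(3m)$. Let $q_j$ be a real polynomial of degree less than $D$ that equals the parity on this window. Let $X$ list all multilinear monomials in $z$ of degree less than $D$, divided by $\sqrt d$. Then $d=2^{O(\sqrt N\log N)}$ and $\|X\|\le1$. Finally, with probability $\beta/3$, replace $(X,Y)$ by a standard Gaussian vector and an independent uniform label. This gives the stated tails and covariance.

The function $g=\sum_j2^{-j}q_j(\langle s_j,z\rangle)$ is linear in the monomials. The interval $[g,g+2^{-m}]$ misses $Y$ only after a replacement, a noisy bit, or a departure from a window. These have total probability at most $\beta$, so $\OPT(\beta)\le\lambda$.

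If the bits $b_j$ are replaced by uniform bits, then $Y$ is uniform and independent of $X$. Replacing them one at a time, the LPN assumption shows that every learner of time polynomial in $d$ has gain $o(1)$ on average over the secrets. Since its coverage is at least $1-\alpha$, the claim follows.

\paragraph{(b)}
Choose an integer $H\in[d,d+10)$ with $H\equiv5\pmod{10}$. Then $m=0.9H+1/2$ is an integer. Given a CLWE sample $(X,V)$ with $V\in[0,1)$, let $Y$ be $V$ plus a uniform element of $\{0,\dots,H-1\}$. In the null case, $Y$ is uniform on $[0,H)$ and independent of $X$.

In the planted case, given $(X,e)$, the label is uniform on the $H$ points of $(\omega\theta^\top X+e+\mathbb Z)\cap[0,H)$. Put $a=\lfloor H/20\rfloor$ and
\[
I(x)=\big[\omega\theta^\top x+a-\tfrac18,\ \ \omega\theta^\top x+a+m-1+\tfrac18\big].
\]
With probability $1-e^{-\Omega(d)}$ we have $|e|\le1/8$ and $|\omega\theta^\top X|\le H/40$. For large $d$, the interval then contains $m$ of the $H$ points. Hence
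\[
\Cover(I)\ge0.9+\frac1{2H}-e^{-\Omega(d)},\qquad\Len(I)=0.9H-\frac14 .
\]
Run the supposed learner with $\eps=\delta=1/(40H)$ and $\zeta=1/40$. Its coverage is at least $0.9$, and
\[
\E|\widehat C(X)\cap[0,H]|\le(1+\eps)(0.9H-\tfrac14)+\zeta+\delta H\le0.9H-\tfrac18 .
\]
So its gain is at least $1/(8H)$ for every $\theta$. Averaging $O(H^2)$ independent estimates distinguishes CLWE from the null in polynomial time, a contradiction. \qed

\end{document}
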